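# STEP LIMITS FOR STABILIZATION OF LINEAR PLANTS BY FILTERED FINITE DIFFERENCES OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study output feedback built from first-order low-pass filters and backward differences with step $h$. We ask how large $h$ can be when the order of the differences and the constant gains are unrestricted. For every strictly proper single-input single-output plant, the delayed terms improve the spectral abscissa by at most $K/h$, where $K$ depends only on the total order of the plant and the filter. For a first-order plant without a filter, the best constant is $\ln 16$. We then consider plants of order $n\to\infty$ without zeros, with real poles satisfying $h|\lambda_j|\le n^{-1}\ln^2 n$, and with $O(n)$ filter stages. Their asymptotically sharp stabilizability threshold is $n^{-1}\sum e^{\lambda_jT}=\ln n$, where $T$ is an explicit lag determined by the step and the filter. In particular, the best decay rate for $n$ integrators without a filter is $(2.63\ldots+o(1))\ln\ln n/(nh)$, while differences of minimal order give $O(1/(n^2h))$.

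## 1. INTRODUCTION

When only a noisy output is measured, a simple controller filters it and replaces its derivatives by backward differences. This scheme was studied in (Furtat and Nekhoroshikh, 2016), with a cascade of first-order filters and differences of order less than the relative degree of the plant. The two blocks are presented there as separately tunable. It is natural to ask whether higher-order differences can make up for a large step, and how the answer depends on the filter.

Sufficient conditions on the step are known for differences of fixed order (Karafyllis, 2008; Fridman and Shaikhet, 2017). A chain of $n$ integrators can be stabilized with $n$ delay blocks (Niculescu and Michiels, 2004), and this number is necessary (Kharitonov et al., 2005). Plants with real poles and one feedback delay were treated in (Balogh et al., 2022). For a scalar equation, one delay $h$ moves the spectral abscissa by $1/h$, and the delays $h,2h$ move it by $3/(2h)$ (Fueyo et al., 2023). Numerical joint tuning of a filter and a PID controller was developed in (Torres-García and Michiels, 2026).

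These results fix the number of delays. Without that restriction one might expect no limit on $h$. Indeed, a minimal plant can be stabilized at arbitrarily large steps by a dynamic sampled-data controller (Chen and Francis, 1995), or by delayed output feedback with time-varying gains (Zhang and Fridman, 2026).

We show that for constant gains a limit remains. We obtain

1) a bound on the effect of the delayed terms that is uniform in their number and their gains, with the exact constant $\ln16$ for a first-order plant without a filter;

2) an asymptotically sharp stabilizability criterion for high-order plants without zeros, with real poles small relative to $1/h$, and with $O(n)$ filter stages. The sufficient part also allows complex poles.

The cause of the limit is that the differences act identically at frequencies separated by $2\pi/h$. This makes theorems on omitted values applicable. Such theorems were used earlier in simultaneous stabilization (Blondel, 1994; Bergweiler and Eremenko, 2013). Our synthesis borrows the exponential parametrization of strong stabilization theory (Ganesh and Pearson, 1986), and the lag $T$ is a gain–phase integral of the type introduced in (Bode, 1945).

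Section 2 states the problem, and Section 3 proves the uniform bound. Sections 4 and 5 prove the two parts of the criterion. Section 6 compares it with the minimal-order law, and Section 7 concludes.

## 2. PROBLEM STATEMENT

The plant and the filter are

$$Q(p)z=kR(p)u+f,\qquad y=z+w,\qquad \Phi(p)\hat y=y,\qquad \Phi(s)=\prod_{l=1}^r(1+\tau_ls). \tag{1}$$

Here $p=d/dt$, the polynomials $Q,R$ are real and monic, $\deg R<\deg Q=n$, $k>0$, $\tau_l>0$ and $r\ge0$. The disturbance $f$ and the noise $w$ are bounded. Put $N=n+r$.

A combination of backward differences of orders $0,\dots,J$ is a control law

$$u(t)=-\sum_{j=0}^Jc_j\hat y(t-jh),\qquad c_j\in\mathbb R. \tag{2}$$

In (Furtat and Nekhoroshikh, 2016), $J=n-\deg R-1$. Here $J$ is any finite number. The characteristic function of the loop is

$$F(s)=Q(s)\Phi(s)+kR(s)D(e^{-hs}),\qquad D(q)=\sum_{j=0}^Jc_jq^j.$$

Let $\alpha(F)$ be the supremum of the real parts of its zeros. The loop is of retarded type, so it is exponentially stable exactly when $F$ has no zeros in $\operatorname{Re}s\ge0$. In that case $\alpha(F)<0$ and $z$ is bounded.

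For a given step and filter, we call the plant *stabilizable* if some law (2) makes the loop exponentially stable. The problem is to determine when this is so. The gains may depend on the plant, so our impossibility results also apply to robust designs.

## 3. A UNIFORM LIMIT ON THE STEP

*Theorem 1.* For every $N$ there is a constant $K_N$ such that every loop (1), (2) with $n+r=N$ satisfies

$$\alpha(F)\ge\alpha(Q\Phi+kc_0R)-K_N/h. \tag{3}$$

In particular, if $\alpha_0=\inf_{c\in\mathbb R}\alpha(Q\Phi+cR)>0$, then the plant is not stabilizable for $h\ge K_N/\alpha_0$.

*Proof of Theorem 1.* We use the following result (Dufresnoy, 1944).

Lemma 1. *The holomorphic maps from the unit disc to $\mathbb{CP}^N$ that omit $2N+1$ fixed hyperplanes in general position form a normal family.*

Put $P=Q\Phi$ and absorb $k$ into $D$. After scaling and translating $s$, it suffices to show that $\alpha(P+D(0)R)\le K_N$ when $h=1$ and $F$ has no zeros in $\operatorname{Re}s>0$.

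Consider the polynomials of degree $N$

$$W_s(X)=P(s+X)+R(s+X)D(e^{-s}).$$

For $\operatorname{Re}s>0$ and $j\in\mathbb Z$,

$$W_s(2\pi ij)=F(s+2\pi ij)\ne0,\qquad W_{s+2\pi i}(X)=W_s(X+2\pi i). \tag{4}$$

Thus $s\mapsto[W_s]\in\mathbb{CP}^N$ omits the hyperplanes $W(2\pi ij)=0$, $|j|\le N$. They are in general position by the Vandermonde determinant.

We claim that, for some $K=K_N$, the polynomial $W_s$ has no root on the imaginary axis when $\operatorname{Re}s\ge K$. Otherwise there is a sequence of loops and points $s_m$, with $\operatorname{Re}s_m\to\infty$, at which such a root exists. By (4) we may take the root in $[-i\pi,i\pi]$.

By Lemma 1, a subsequence of the maps $\zeta\mapsto[W_{s_m+\zeta\operatorname{Re}s_m}]$ converges locally uniformly in the unit disc. Hence $[W_{s_m}]$ and $[W_{s_m+2\pi i}]$ have the same limit $[W]$. By (4), $W(X+2\pi i)$ is proportional to $W(X)$, so $W$ is a nonzero constant. But $W$ has a root in $[-i\pi,i\pi]$. This contradiction proves the claim.

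The continuous function $\alpha(P+D(q)R)+\ln|q|$ therefore does not vanish for $0<|q|\le e^{-K}$. It is negative near $q=0$, and hence throughout this set.

Consequently, for $\operatorname{Re}\lambda\ge K$, the function $q\mapsto P(\lambda)+D(q)R(\lambda)$ has no zeros on $|q|=e^{-K}$. The number of its zeros inside this circle is independent of $\lambda$, and it is zero for large $\lambda$. Taking $q=0$ gives $\alpha(P+D(0)R)<K$. ∎

In the first-order case the constant can be found exactly. The undelayed gain only changes the pole, so we set it to zero.

*Theorem 2.* The equation

$$\dot z(t)=az(t)-\sum_{j=1}^Jc_jz(t-jh) \tag{5}$$

is exponentially stable for some $J$ and some real $c_j$ if and only if $ah<\ln16$. Thus the best constant in (3) for $N=1$ is $\ln16$.

*Proof of Theorem 2.* We use the classical theorem of Hurwitz and Carathéodory; see (Nehari, 1952, Chapter VI).

Lemma 2. *Let $g$ be analytic in the unit disc, with $g(0)=0$ and $g(q)\notin\{0,1\}$ for $q\neq0$. Then $|g'(0)|\le16$. These conditions hold, with equality, for the modular function*

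$$\mathcal M(q)=16q\prod_{j\ge1}\left(\frac{1+q^{2j}}{1+q^{2j-1}}\right)^8.$$

Take $h=1$ and put $g(q)=q\exp(a-D(q))$. Then

$$g(e^{-s})=e^{-F(s)},\qquad F(s+2\pi i)=F(s)+2\pi i.$$

So $F$ has a zero on $\operatorname{Re}s=x$ exactly when $g$ takes the value 1 on $|q|=e^{-x}$.

If (5) is stable, then $g$ omits 1 in a disc of radius greater than one. Lemma 2 gives $e^a=g'(0)<16$.

Conversely, let $\varrho=e^a/16<1$. The function

$$\widetilde D(q)=-\ln\frac{\mathcal M(\varrho q)}{16\varrho q} \tag{6}$$

is analytic for $|q|<1/\varrho$, has real Taylor coefficients, and vanishes at zero. Moreover, $q\exp(a-\widetilde D(q))=\mathcal M(\varrho q)\ne1$ for $|q|\le1$. The value 1 is still omitted when $\widetilde D$ is replaced by a Taylor polynomial of high degree. ∎

## 4. SYNTHESIS FOR PLANTS OF HIGH ORDER

Let $\langle\omega\rangle=\operatorname{dist}(\omega,2\pi\mathbb Z)$. For $b\ge0$ define

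$$m_b(\omega)=\frac12\ln\frac{\omega^2+b^2}{\langle\omega\rangle^2+b^2},\qquad \ell(b)=\frac1\pi\int_{\mathbb R}\frac{m_b(\omega)}{\omega^2}\,d\omega.$$

The function $m_b$ is nonnegative, vanishes on $[-\pi,\pi]$, and is nonincreasing in $b$. Hence $\ell$ is continuous and nonincreasing. The bound $m_b\le\frac12\ln(1+\omega^2/b^2)$ gives $\ell(b)\le1/b$. Integration by parts and the partial fraction expansion of the cotangent give

$$\ell(b)=\frac2\pi\left[\frac{\arctan(b/\pi)}b+\int_0^\pi\frac{1-(\theta/2)\cot(\theta/2)}{\theta^2+b^2}\,d\theta\right]. \tag{7}$$

At $b=0$ the integrand lies between $1/12$ and $1/\pi^2$, so $1/3<\ell(0)<1/2$. Numerically, $\ell(0)\approx0.380$.

Let $\lambda_1,\dots,\lambda_n$ be the roots of $Q$. Introduce the lag and the mean growth of the modes:

$$T=h\Big(n\ell(0)+\sum_{l=1}^r\ell(h/\tau_l)\Big),\qquad G(t)=\frac1n\sum_{j=1}^ne^{t\operatorname{Re}\lambda_j}. \tag{8}$$

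In Sections 4 and 5 we fix $\rho\ge0$ and $0<\varepsilon<1$, and assume

$$R=1,\qquad r\le\rho n,\qquad h|\lambda_j|\le n^{-1}\ln^2n\quad(j=1,\dots,n). \tag{9}$$

*Theorem 3.* There is $n_0=n_0(\varepsilon,\rho)$ such that, for $n\ge n_0$ and under (9), the plant is stabilizable whenever

$$G\big((1+\varepsilon)T\big)\le\ln n.$$

*Proof of Theorem 3.* We first fix notation that is also used in Section 5. Scale time so that $h=1$, and divide $F$ by its leading coefficient. Then $F=P+\varphi$, where $\varphi$ is an arbitrary real polynomial in $e^{-s}$ and

$$P(s)=Q(s)\prod_l(s+b_l),\qquad b_l=1/\tau_l.$$

Put $P_0(s)=s^n\prod_l(s+b_l)$. Constants $C$ depend only on $\varepsilon$ and $\rho$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in the plant, the filter, the gains and the frequency. We have $n/3\le T\le N$, and

$$\big|\ln|P(s)/P_0(s)|\big|\le\frac{2\ln^2n}{|s|}\qquad\text{for }|s|\ge\frac{2\ln^2n}n. \tag{10}$$

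Jensen's inequality gives

$$G(t)\le G(t')^{t/t'},\qquad 0<t\le t'. \tag{11}$$

Put $\delta=\varepsilon/12$ and $T_2=T+2\delta n\le(1+\varepsilon/2)T$. By the hypothesis and (11), $G(T_2)=o(\ln n)$.

1) *An outer function.* Let $M=(1+\delta)nm_0+\sum_lm_{b_l}$ and

$$E(s)=(1+s)^{-\delta n}\exp\left(-\frac1\pi\int_{|\omega|>\pi}\frac{sM(\omega)}{s^2+\omega^2}\,d\omega\right).$$

This function is analytic and nonzero in $\{\operatorname{Re}s>0\}\cup\{|s|<1\}$. In the right half-plane it is outer. With $\theta=\langle\omega\rangle$, its boundary modulus is, almost everywhere,

$$|E(i\omega)|=\frac{|P_0(i\theta)|}{|P_0(i\omega)|}\left(\frac{\theta}{|\omega|\sqrt{1+\omega^2}}\right)^{\delta n}. \tag{12}$$

Hence $|E|\le1$ in that half-plane, and $(1+s)^{N+1}E$ is bounded there once $\delta n\ge1$. Differentiation gives

$$|E'(s)/E(s)|\le\big(T+\tfrac32\delta n\big)(1+C|s|),\qquad |s|\le\tfrac12. \tag{13}$$

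2) *A target characteristic function.* Let $\zeta_j$ be the roots of $P$ with $\operatorname{Re}\zeta_j>-1/n$, counted with multiplicity. Replace each of them by $\zeta_j^*=-1/n+i\operatorname{Im}\zeta_j$, and call the resulting Hurwitz polynomial $P_*$. Let $\Gamma_j$ be the segment from $\zeta_j^*$ to $\zeta_j$.

On $\Gamma_j$ we have $|\zeta|\le2n^{-1}\ln^2n$ and $|E(i\operatorname{Im}\zeta)|=1+o(1)$. Integrating (13) horizontally gives $1+|E(\zeta)|^{-1}\le Ce^{T_2\operatorname{Re}\zeta}$. Therefore

$$B:=\sum_j\int_{\Gamma_j}\big(1+|E(\zeta)|^{-1}\big)|d\zeta|\le C\big(G(T_2)+\rho\big)=o(\ln n).$$

Define, for $\operatorname{Re}s>0$,

$$V(s)=\sum_j\int_{\Gamma_j}\left(\frac{E(s)}{E(\zeta)}-1\right)\frac{d\zeta}{s-\zeta},\qquad F_0=P_*e^V.$$

The function $V$ is analytic, and it is real for real $s$. Using (13) when $|s-\zeta|\le1/n$, and $|E(s)|\le1$ otherwise, we obtain

$$|V|\le CnB=o(n\ln n),\qquad |V(s)|\le2B/|s|\quad\text{for }|s|\ge n^{-1/2}. \tag{14}$$

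For $|s|\ge n^{-1/2}$, integrating the term $-1/(s-\zeta)$ separately gives

$$F_0=Pe^U,\qquad U(s)=E(s)\sum_j\int_{\Gamma_j}\frac{d\zeta}{E(\zeta)(s-\zeta)},\qquad |U(s)|\le\frac{2B|E(s)|}{|s|}. \tag{15}$$

For a fixed plant and filter, it follows that $|F_0(s)|\ge c(1+|s|)^N$ in the half-plane, with some $c>0$. Also $\psi:=F_0-P=O((1+|s|)^{-2})$ there.

3) *Periodization.* Put

$$\widetilde\varphi(s)=\sum_{j\in\mathbb Z}\psi(s+2\pi ij),\qquad \Delta=\widetilde\varphi-\psi.$$

Then $P+\widetilde\varphi=F_0+\Delta$, and $\Delta/F_0$ is bounded and analytic in the half-plane. We show that $|\Delta/F_0|\le1/2$ almost everywhere on the imaginary axis.

Fix $\omega\notin\pi\mathbb Z$. Let $\omega_0\in(-\pi,\pi)$ be congruent to $\omega$ modulo $2\pi$, and put

$$\theta=|\omega_0|,\qquad \beta=(\theta+1/n)/\pi^2.$$

For large $n$ we have $\beta\le1/3$, and $\beta\le n^{-1/2}$ if $\theta<n^{-1/2}$. Note also that $|P_0(i\theta)|\le|P_0(i\omega)|$.

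First,

$$|F_0(i\omega)|\ge\beta^{o(n)}|P_0(i\omega)|. \tag{16}$$

For $|\omega|\ge n^{-1/2}$ this follows from (10) and (15). For $|\omega|<n^{-1/2}$ it follows from (14), because each linear factor of $P_*(i\omega)$ has modulus at least $(1+2\ln^2n)^{-1}$ times that of the corresponding factor of $P_0(i\omega)$.

Next, let $\omega'\equiv\omega\pmod{2\pi}$ and $|\omega'|\ge1$. By (12) and (15), $U(i\omega')=o(1)$. Together with (10), these formulas give

$$|\psi(i\omega')|\le e^{o(n)}|P_0(i\theta)|\left(\frac\theta{|\omega'|\sqrt{1+\omega'^2}}\right)^{\delta n}. \tag{17}$$

The sum of (17) over all such $\omega'$ with $|\omega'|>\pi$ is at most $\beta^{\delta n-o(n)}|P_0(i\omega)|$.

The only other possible term of $\Delta(i\omega)$ is $\psi(i\omega_0)$, and it occurs only when $|\omega|>\pi$. There are two cases.

If $\theta\ge1$, then $2^{-1/2}\le\beta^{1/7}$. So (17) bounds this term by $\beta^{\delta n/7-o(n)}|P_0(i\omega)|$.

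If $\theta<1$, use $|\psi|\le|P|+|P_*|e^{|V|}$. At $i\omega_0$, each of the $n$ plant factors of $P$ or $P_*$ has modulus at most

$$\theta+2n^{-1}\ln^2n\le\beta^{-o(1)}(\theta+1/n).$$

Each filter factor has modulus at most $|i\omega+b_l|$. By (14), and since $\pi\beta\le\beta^{1/3}$ in this case,

$$|\psi(i\omega_0)|\le\beta^{-o(n)}(\pi\beta)^n|P_0(i\omega)|\le\beta^{n/3-o(n)}|P_0(i\omega)|.$$

Combining these bounds with (16), we get $|\Delta/F_0|\le\beta^{\delta n/7-o(n)}\le1/2$ on the axis. The bound $1/2$ extends to the half-plane, so

$$|P(s)+\widetilde\varphi(s)|\ge\tfrac c2(1+|s|)^N,\qquad\operatorname{Re}s>0. \tag{18}$$

4) *Finitely many delays.* Since $\widetilde\varphi$ is bounded and $2\pi i$-periodic, $\widetilde\varphi(s)=\widetilde D(e^{-s})$, where $\widetilde D$ is analytic in the unit disc and has real Taylor coefficients.

By (18), $P(s)+\widetilde\varphi(s+\eta)$ is bounded away from zero on $\operatorname{Re}s\ge0$ for small $\eta>0$. The Taylor series of $\widetilde D(e^{-\eta}q)$ converges uniformly for $|q|\le1$. A sufficiently long partial sum therefore gives a stabilizing law (2). ∎

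## 5. SHARPNESS OF THE CONDITION

*Theorem 4.* There is $n_0=n_0(\varepsilon,\rho)$ such that, for $n\ge n_0$ and under (9), every stabilizable plant with real poles satisfies

$$G\big((1-\varepsilon)T\big)<\ln n.$$

*Proof of Theorem 4.* Let $F=P+\varphi$ have no zeros in $\operatorname{Re}s\ge0$. Define $\nu(x)\ge0$ by

$$P_0(\nu(x))=\max_{\operatorname{Re}s=x}|\varphi(s)|.$$

This function is continuous, and it is nonincreasing by the maximum principle. We shall use the inequalities $c^nP_0(x)\le P_0(cx)\le c^NP_0(x)$ for $c\ge1$, $x\ge0$.

1) *Growth of the controller.* Let $s_0=x+i\omega$, where $x>0$ and $|\omega|\le\pi$. Let $Y$ be the least multiple of $2\pi$ with

$$Y\ge2^{1+\rho}\nu(x)+4x+2\pi.$$

For $|s-s_0|<x$ put $s_1=s+iY$ and $s_2=s+4iY$. Since $\operatorname{Re}s>0$ and $|s|\le Y/2$, we have, for all $b\ge0$,

$$|s_1|\le\tfrac37|s_2|,\qquad |s_1+b|\le|s_2+b|,\qquad |s_2+b|\ge(Y+b)/\sqrt2.$$

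With (10), these inequalities give, for large $n$,

$$|P(s_1)|\le\tfrac12|P(s_2)|,\qquad P_0(\nu(x))\le2^{-N}P_0(Y)\le|P(s_2)|\le P_0(5Y).$$

By periodicity of $\varphi$,

$$H(s):=\frac{F(s_1)}{F(s_1)-F(s_2)}=\frac{P(s_1)+\varphi(s)}{P(s_1)-P(s_2)}.$$

This function is analytic in the disc, omits 0 and 1, and satisfies $|H(s_0)|\le3$. By Schottky's theorem, any such function is bounded by an absolute constant on the concentric disc of half the radius.

Thus $|\varphi|\le P_0(CY)$ on that disc, and $\nu(x/2)\le C(\nu(x)+x+1)$. Iteration yields

$$\nu(x')\le C(x/x')^C\big(\nu(x)+x+1\big),\qquad0<x'\le x. \tag{19}$$

2) *The loop gain is small away from the axis.* Let $X$ be the least number in $[1,\infty)$ with $\nu(X)\le X/4$. By (10), $|\varphi/P|\le3^{-n}$ for $\operatorname{Re}s\ge X$.

Fix $0<\eta<1$. For large $n$, the function $U=\ln(F/P)$ is analytic in $\operatorname{Re}s\ge\eta X/2$; we take the branch vanishing at infinity. By (10) and (19), $\operatorname{Re}U\le A$ there, where $A=C_\eta n\geq1$.

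The function $U/(2A-U)$ has modulus at most 1 in this half-plane, and at most $2^{-n}$ on $\operatorname{Re}s=X$. By the three lines theorem, its modulus is at most $2^{-\eta n/2}$ on $\operatorname{Re}s=\eta X$. Hence $U=o(1)$ on that line, and the maximum principle gives

$$|\varphi/P|\le\tfrac12\qquad\text{for }\operatorname{Re}s\ge\eta X.$$

Take $\eta=1/8$. By periodicity,

$$P_0(\nu(X/8))\le\max_{|\omega|\le\pi}|P(X/8+i\omega)|\le P_0(X/8+4).$$

If $X>1$, then $X/4=\nu(X)\le X/8+4$. So $X\le32$ in all cases. Consequently, for every fixed $\eta>0$ and all large $n$,

$$|\varphi/P|\le\tfrac12\quad\text{for }\operatorname{Re}s\ge\eta,\qquad\qquad \nu(1/n)\le n^C. \tag{20}$$

3) *Periodicity forces the lag $T$.* Put $\delta=\varepsilon/(36(1+\rho))$. We claim that, for some $\sigma\in(0,1]$ depending only on $\delta$,

$$I_\sigma(b,\omega):=\frac1\pi\int_{\mathbb R}\frac{m_b(\xi)\,d\xi}{\sigma^2+(\xi-\omega)^2}\ge\ell(b)-\delta\qquad(b\ge0,\ \omega\in\mathbb R). \tag{21}$$

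First fix $b$. As $\sigma\downarrow0$, the integral increases to $I_0(b,\omega)$. This limit is infinite for $|\omega|>\pi$. For $|\omega|\le\pi$ it is at least $\ell(b)$, because $m_b$ is even and

$$(\xi-\omega)^{-2}+(\xi+\omega)^{-2}\ge2\xi^{-2},\qquad|\xi|>\pi.$$

Each $I_\sigma$ is lower semicontinuous in $\omega$, and $I_1\to\infty$ as $|\omega|\to\infty$. By compactness, $I_\sigma>\ell(b)-\delta/2$ for all $\omega$ once $\sigma$ is small.

Now choose finitely many values $b'$ so that each $b$ with $\ell(b)>\delta$ has some $b'\ge b$ with $\ell(b')\ge\ell(b)-\delta/2$. Monotonicity of $m_b$ then proves (21).

Choose $0<\eta\le\delta\sigma$ such that $\ell(b+\eta)\ge\ell(b)-\delta$ for all $b\ge0$. Apply (20) at the points with $|\operatorname{Im}s|\le\pi$, and use periodicity and (10). This gives

$$\ln\left|\frac{\varphi(\eta+i\omega)}{P(\eta+i\omega)}\right|\le o(n)-nm_\eta(\omega)-\sum_lm_{b_l+\eta}(\omega).$$

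The Poisson inequality in $\operatorname{Re}s>\eta$ and (21) now yield

$$|\varphi/P|\le\exp\big(o(n)-\sigma(T-2\delta N)\big)\qquad\text{on }\operatorname{Re}s=\eta+\sigma.$$

On the same line, (20) and periodicity also give $|\varphi/P|\le(C/|\omega|)^n$ for $|\omega|\ge\pi$. Use the first bound for $|\omega|$ below a large constant and the second above it. Since $|U|\le2|\varphi/P|$, we get

$$\int_{\mathbb R}|U(\eta+\sigma+i\omega)|\,d\omega\le\exp\big(o(n)-\sigma(T-2\delta N)\big).$$

The function $U$ is analytic and $O(|s|^{-2})$ in $\operatorname{Re}s\ge\eta$. It is therefore the Laplace transform of a continuous function $\kappa$. Put $L=\delta N$ and $T_1=T-4L$. For $t\le T_1$ we have $\eta t\le\sigma L$, so the inversion formula gives

$$|\kappa(t)|\le e^{o(n)-\sigma L}\le1,\qquad0\le t\le T_1. \tag{22}$$

4) *Growth of the modes during the lag.* Let

$$P_1(s)=(s+1)^n\prod_l(s+b_l),\qquad Z=\ln(P_1/F),$$

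with the branch vanishing at infinity. The function $Z$ is analytic in $\operatorname{Re}s>0$ and is $O(1/|s|)$ at infinity. Since $Z=\ln(P_1/P)-U$ and the poles are real, its inverse Laplace transform is

$$v(t)=n\,\frac{G(t)-e^{-t}}t-\kappa(t). \tag{23}$$

By the Paley–Wiener theorem, $e^{-t/(2n)}v\in L^2$. Hence $e^{-t/n}v\in L^1$.

On $\operatorname{Re}s=1/n$, (20) gives $|F|\le|P|+P_0(n^C)\le n^{Cn}|P_1|$. Thus $\operatorname{Re}Z\ge-Cn\ln n$ on that line.

Our choice of $\delta$ ensures $L\le\varepsilon T/12$. The autocorrelation of $\chi=\mathbf 1_{[0,L]}-\mathbf 1_{[T_1-L,T_1]}$ is

$$\mathcal A(t)=2(L-t)_+-\big(L-|t-T_1+L|\big)_+,\qquad t\ge0.$$

Plancherel's theorem gives

$$\int_0^\infty\mathcal A(t)e^{-t/n}v(t)\,dt=\frac1{2\pi}\int_{\mathbb R}|\hat\chi(\omega)|^2\operatorname{Re}Z(1/n+i\omega)\,d\omega\ge-CLn\ln n. \tag{24}$$

By convexity, $(G(t)-1)/t\le G(L)/L$ for $0<t\le L$. So (22) and (23) imply

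$$\int_0^L\max(v,0)\,dt\le nG(L)+Cn\ln n.$$

The negative part of $\mathcal A(t)e^{-t/n}$ is supported on $[T_1-2L,T_1]$ and has mass at least $e^{-1-\rho}L^2$. By (24), some point $t_*$ of this interval satisfies $v(t_*)\le C(G(L)+\ln n)$. Using (22) and (23) again,

$$G(t_*)\le C\big(G(L)+\ln n\big).$$

We have $t_*\ge T-6L\ge(1-\varepsilon/2)T\ge2L$. By (11), $G(L)\le1+G(t_*)^{1/2}$, and therefore $G(t_*)\le C\ln n$. A last application of (11) gives, for large $n$,

$$G\big((1-\varepsilon)T\big)\le(C\ln n)^{(1-\varepsilon)/(1-\varepsilon/2)}<\ln n.\qquad∎$$

*Corollary.* For a given step and filter, let $a_n^*$ be the supremum of those $a$ for which every plant of order $n$ with $R=1$ and all poles in $|s|\le a$ is stabilizable. Uniformly in $h$ and in filters with $r\le\rho n$,

$$a_n^*=(1+o(1))\frac{\ln\ln n}{T}. \tag{25}$$

For $Q=s^n$, $R=1$ and $r=0$,

$$\sup_{J,\,c_0,\dots,c_J}\big(-\alpha(F)\big)=\left(\frac1{\ell(0)}+o(1)\right)\frac{\ln\ln n}{nh}. \tag{26}$$

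*Proof of Corollary.* Put $a_\pm=\ln\ln n/((1\pm\varepsilon)T)$. Since $T\ge nh/3$, poles of modulus at most $a_-$ satisfy (9) for large $n$. By Theorem 3, every plant with poles in $|s|\le a_+$ is stabilizable. By Theorem 4, the plant with $Q=(s-a_-)^n$ is not. This proves (25).

For $r=0$, a translation of $s$ shows that $\alpha(F)<-a$ is attainable for $Q=s^n$ exactly when $(s-a)^n$ is stabilizable. The same two bounds then give (26). ∎

## 6. EXAMPLE

Let $Q=(s-a)^n$ and $R=1$, with $a>0$ and $n\ge2$. We compare unrestricted differences with the minimal-order law $J=n-1$ of (Furtat and Nekhoroshikh, 2016).

1) *Minimal order.* Put $\tau_l'=\tau_l/(1+a\tau_l)$. For $J=n-1$, stability requires

$$aS<3,\qquad S=\frac{n(n-1)}2h+(n+1)\sum_l\tau_l'. \tag{27}$$

This follows from the differentiation argument of (Kharitonov et al., 2005; Balogh et al., 2022), which we recall.

Let $F$ be stable, with delays at most $jh$, where $j\ge1$. For $\sigma\ge0$, the function $e^{-2jhs}F(\sigma-s)/F(\sigma+s)$ is bounded and nonconstant in the right half-plane, and it has modulus one on the axis. Hopf's lemma gives $\operatorname{Re}(F'/F+jh)>0$ on $\operatorname{Re}s=\sigma$. So $F'+jhF$ is stable, and it no longer contains the delay $jh$.

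Repeat this step, and use the Gauss–Lucas theorem for $j=0$. It follows that

$$\Pi=\prod_{j=0}^{n-1}\left(\frac d{ds}+jh\right)(Q\Phi)$$

is Hurwitz. Its roots are real by Rolle's theorem.

Up to a constant factor, $\Pi(a+x)=1+Sx+S_2x^2+\cdots$. Let $e_j$ and $e_j'$ be the elementary symmetric functions of the delays and of the $\tau_l'$. Since $e_2\le e_1^2/2$ and $e_2'\le e_1'^2/2$,

$$2S_2=e_2+(n+1)e_1e_1'+(n+1)(n+2)e_2'\le\tfrac23S^2.$$

All roots $x_j$ of $\Pi(a+x)$ satisfy $x_j<-a$. Hence $S^2/3\le S^2-2S_2=\sum x_j^{-2}<S/a$, which is (27).

2) *Unrestricted order.* Inequality (27) forces $ah<6/(n(n-1))$. By (25), with $r\le\rho n$, higher-order differences enlarge the admissible value of $ah$ by a factor of order at least $n\ln\ln n$. Table 1 gives the constants. Its second row uses the ratio $\tau_l/h$ of the example in (Furtat and Nekhoroshikh, 2016).

**Table 1.** The limit of $a_n^*nh/\ln\ln n$, evaluated from (7) and rounded.

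| Filter | Limit |
|---|---|
| $r=0$ | 2.63 |
| $r=n$, $\tau_l=h/5$ | 1.89 |
| $r=n$, $\tau_l=h$ | 1.46 |
| $r=n$, $\min_l\tau_l/h\to\infty$ | 1.32 |

The filter and the step thus draw on one budget $T$. By (7) and (8), a stage with $\tau_l\ll h$ contributes about $\tau_l$. No stage, however slow, contributes more than $\ell(0)h$.

3) *One unstable pole.* The distribution of the poles also matters. For $Q=s^{n-1}(s-a)$, Theorems 3 and 4 place the threshold, within the range (9), at $aT\sim\ln n$ instead of $\ln\ln n$.

For $n=1$, formula (6) gives explicit gains for equation (5). With $\varrho=e^{ah}/16<1$, every sufficiently long initial segment of the sequence

$$hc_1=8\varrho,\qquad hc_2=-12\varrho^2,\qquad hc_3=\tfrac{32}3\varrho^3,\qquad hc_4=-6\varrho^4,\ \dots$$

is stabilizing.

## 7. CONCLUSION

Differences of arbitrary order with constant gains improve the spectral abscissa by at most $K_N/h$, and the best value of $K_1$ is $\ln16$. For high-order plants with real poles satisfying (9), the step and the filter act asymptotically through the single lag (8). The threshold of stabilizability is reached when the mean growth of the modes over this lag equals $\ln n$.

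Theorems 3 and 4 are asymptotic and concern stability only. We have not estimated $n_0$, the required number of delays, or the noise gain of the constructed controller. The best constants $K_N$ for $N\ge2$, and the threshold for one controller serving a whole uncertainty set, are not determined here.

## REFERENCES

Balogh, T., Boussaada, I., Insperger, T. and Niculescu, S.-I. (2022). Conditions for stabilizability of time-delay systems with real-rooted plant. *Int. J. Robust Nonlinear Control*, 32, 3206–3224.

Bergweiler, W. and Eremenko, A. (2013). Goldberg's constants. *J. Anal. Math.*, 119, 365–402.

Blondel, V. (1994). *Simultaneous Stabilization of Linear Systems*. Springer.

Bode, H.W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

Chen, T. and Francis, B.A. (1995). *Optimal Sampled-Data Control Systems*. Springer.

Dufresnoy, J. (1944). Théorie nouvelle des familles complexes normales. Applications à l'étude des fonctions algébroïdes. *Ann. Sci. École Norm. Sup.*, 61, 1–44.

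Fridman, E. and Shaikhet, L. (2017). Stabilization by using artificial delays: an LMI approach. *Automatica*, 81, 429–437.

Fueyo, S., Mazanti, G., Boussaada, I., Chitour, Y. and Niculescu, S.-I. (2023). On the pole placement of scalar linear delay systems with two delays. *IMA J. Math. Control Inform.*, 40. arXiv:2204.12821.

Furtat, I.B. and Nekhoroshikh, A.N. (2016). Robust stabilization of linear plants under uncertainties and high-frequency measurement noises. arXiv preprint.

Ganesh, C. and Pearson, J.B. (1986). Design of optimal control systems with stable feedback. *Proc. American Control Conference*.

Karafyllis, I. (2008). Global stabilization by means of discrete-delay output feedback. arXiv:0802.4156.

Kharitonov, V.L., Niculescu, S.-I., Moreno, J. and Michiels, W. (2005). Static output feedback stabilization: necessary conditions for multiple delay controllers. *IEEE Trans. Automat. Control*, 50, 82–86.

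Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Niculescu, S.-I. and Michiels, W. (2004). Stabilizing a chain of integrators using multiple delays. *IEEE Trans. Automat. Control*, 49, 802–807.

Torres-García, D. and Michiels, W. (2026). A numerical approach to the co-design of PID controllers and low-pass filters for time-delay systems. arXiv:2604.16124.

Zhang, K.-K. and Fridman, E. (2026). Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417.
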